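\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UB}{\Delta^{\mathrm{UB}}}
\newcommand{\LB}{\Delta^{\mathrm{LB}}}
\allowdisplaybreaks

\title{Can Redundant Answers Replace Common Randomness in\\ Asymmetric Leaky Private Information Retrieval?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), an honest user retrieves one of $K\ge2$ messages from $N\ge2$ non-colluding replicated databases in one round. Each query must be $\epsilon$-differentially private, and the user may learn at most $\delta$ bits about the other messages per desired bit. To meet the second constraint, the databases share $\alpha$ random bits per desired bit. We ask whether downloading the same information more than once can reduce $\alpha$.

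We determine the minimum common randomness $\alpha^*(\epsilon,\delta)$ over all schemes, linear or not, for every $\delta$ and every finite $\epsilon$ outside the window $\frac{N-1}{N}<\frac{e^\epsilon}{K-1}<\frac{N+1}{N-1}$. For $N=2$ or $K=2$, the window is covered too. In these cases $\alpha^*(\epsilon,\delta)=\frac1{N-1}\big(1-\delta/\min\{\Delta_1,\Delta_{N-1}\}\big)^+$, where
\[
\Delta_m=\frac1m\bigg[1-\Big(\frac{(N-m)e^\epsilon}{(N-m)e^\epsilon+m}\Big)^{K-1}\bigg].
\]
Below the window, redundant answers give no advantage. Above it, an optimal scheme retrieves the unmasked part of the message by sending the same query to $N-1$ databases. Compared with the best scheme with independent answers, this lowers the leakage by a factor that tends to $N-1$ as $\epsilon\to\infty$. Inside the window, we determine the minimum leakage for each $\alpha$ within a factor of $\frac N{N-1}$.
\end{abstract}

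\section{Introduction}
A service that sells access to individual records has two parties to protect. Its users do not want to disclose which record they read, and its operator does not want to disclose records that were not requested. Private information retrieval (PIR) \cite{chor} addresses the first concern by spreading a request over several non-colluding databases (DBs). Symmetric PIR (SPIR) \cite{gertner} addresses both, but it requires the DBs to share a secret random key. This key has to be distributed securely and is consumed by the retrieval. It is therefore natural to ask how short it can be when bandwidth is plentiful.

\textbf{Review of Results under Perfect User Privacy}: For $N$ DBs and $K$ messages, Sun and Jafar found the capacity of PIR \cite{sj}, and Tian, Sun and Chen attained it with messages of only $N-1$ symbols \cite{tsc}. SPIR needs a key of $\frac1{N-1}$ bits per desired bit \cite{spir}. Guo, Zhou and Tian \cite{guo} allowed $\delta$ bits per desired bit to leak about the undesired messages, and found both the minimum key size and the minimum download. One scheme attains the two minima together. Hence, under perfect user privacy, nothing is gained by downloading more.

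\textbf{Relaxing User Privacy}: Differentially private retrieval was studied by Toledo {\em et al.} \cite{toledo} and by Samy, Tandon and Lazos \cite{lpir}. Average-case metrics were studied in \cite{lin,qian}. Samy, Attia, Tandon and Lazos \cite{alpir} introduced the AL-PIR model, which has a differential privacy budget $\epsilon$ for the user and a leakage budget $\delta$ for the DBs. They defined the optimal common randomness size $\alpha^*(\epsilon,\delta)$, with no constraint on the download, and proved that
\begin{equation}\label{eq:old}
\frac1{Ne^\epsilon-1}\Big(1-\frac{\delta}{\delta_2(\epsilon)}\Big)^+\le\alpha^*(\epsilon,\delta)\le\frac1{N-1}\Big(1-\frac\delta{\delta_1(\epsilon)}\Big)^+,
\end{equation}
where $\delta_1(\epsilon)=\frac{N^{K-1}-1}{(N-1)(e^\epsilon+N^{K-1}-1)}$ and $\delta_2(\epsilon)=\sum_{i=1}^{K-1}(Ne^\epsilon)^{-i}$. Later work has concentrated on the download cost. Zhao {\em et al.} \cite{zhao} found the best query distribution for the code of \cite{tsc}, and extensions treat side information \cite{huangfu} and graph-based storage \cite{seshadri}. We know of no improvement of the lower bound in \eqref{eq:old}.

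In the schemes of \cite{alpir,zhao}, the $N$ answers are independent given the queries. This is natural when download is the objective. However, a bit that is received twice is leaked only once, so repetition is free when the objective is leakage or key size. To our knowledge, it has not been asked whether repetition is also useful.

{\bf Summary of contributions--} We show that the answer depends on how $e^\epsilon$ compares with $K-1$. Throughout, $N,K\ge2$ and $\epsilon$ is finite.
\begin{itemize}
\item We give a family of AL-PIR schemes in which $m$ DBs deliver the unmasked part of the desired message, and the other $N-m$ all return the same side information.
\item We prove that this family attains $\alpha^*(\epsilon,\delta)$ for all $\delta$ in four cases: $N=2$; $K=2$; $e^\epsilon\le\frac{N-1}N(K-1)$, where $m=N-1$ is optimal; and $e^\epsilon\ge\frac{N+1}{N-1}(K-1)$, where $m=1$ is optimal. The converses assume neither linearity nor symmetry.
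\item For $N\ge3$, we bound the redundancy that any scheme needs in order to leak less than our scheme with $m=N-1$. The bound is tight for $K=2$. It shows that, for $e^\epsilon\ge\frac{N+1}{N-1}(K-1)$ and $\alpha<\frac1{N-1}$, independent answers cannot attain the minimum leakage.
\item For all parameters, we determine the minimum leakage at a given key size within a factor of $\frac N{N-1}$. For $N,K\ge3$, the exact value between the two thresholds above remains open in general.
\end{itemize}

\section{System Model: Asymmetric Leaky PIR}
We use the model of \cite{alpir}. Each of $N\ge2$ DBs stores $K\ge2$ independent messages $W_1,\dots,W_K$, each consisting of $L$ uniform bits.\footnote{{\bf Notation:} $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. For $U\subseteq[1:K]$, we write $W_U=(W_j)_{j\in U}$ and $U^c=[1:K]\setminus U$. Braces around singletons are omitted, and $\bar k=[1:K]\setminus k$.} The DBs share a key $S$ with $H(S)\le\alpha L$, which is independent of the messages and hidden from the user.

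To retrieve $W_k$, the user draws queries $Q^{(k)}_{[1:N]}$ from finite sets, independently of the messages and the key. As in \cite{alpir}, a realization of the $N$ queries is called a {\em path}. DB$_n$ returns an answer $A_n^{(k)}$, which is a fixed function of its own query, the messages and the key. We consider sequences of schemes with $L\to\infty$ that satisfy the following constraints for all $k$.

{\bf Correctness:}
\begin{equation}\label{eq:corr}
H\big(W_k\,|\,Q^{(k)}_{[1:N]},A^{(k)}_{[1:N]}\big)\le o(1)L .
\end{equation}

{\bf $\delta$-DB privacy:}
\begin{equation}\label{eq:db}
I\big(W_{\bar k};Q^{(k)}_{[1:N]},A^{(k)}_{[1:N]}\big)\le\delta L .
\end{equation}
This is an average over the paths of a user who follows the protocol.

{\bf $\epsilon$-user privacy:} For all $n$, $j$ and $q$,
\begin{equation}\label{eq:dp}
\Pr\{Q_n^{(k)}=q\}\le e^\epsilon\Pr\{Q_n^{(j)}=q\}.
\end{equation}
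In \cite{alpir} the constraint is placed on query--answer pairs, given any set of messages. The two forms are equivalent, because the joint law of the answer and the messages, given the query, does not depend on $k$. We assume $0\le\epsilon<\infty$.

{\bf Optimal common randomness size:} The pair $(\alpha,\delta)$ is {\em achievable} if such a sequence of schemes exists. We let $\alpha^*(\epsilon,\delta)$ be the infimum of those $\alpha$ for which $(\alpha,\delta)$ is achievable.

{\bf Redundancy:} The amount of information that is downloaded more than once is measured by
\begin{equation}\label{eq:red}
\frac1{KL}\sum_{k=1}^K\bigg[\sum_{n=1}^NH\big(A_n^{(k)}|Q^{(k)}_{[1:N]}\big)-H\big(A^{(k)}_{[1:N]}|Q^{(k)}_{[1:N]}\big)\bigg],
\end{equation}
which we call the {\em redundancy}. It vanishes exactly when the answers are independent given the queries. We use the abbreviations
\[
\omega=e^\epsilon,\qquad \ell=1-(N-1)\alpha .
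\]

\section{Main Results and Discussion}
For $m\in[1:N-1]$, define
\begin{equation}
\Delta_m=\frac1m\bigg[1-\Big(\frac{(N-m)\omega}{(N-m)\omega+m}\Big)^{K-1}\bigg],\qquad \UB=\min\{\Delta_1,\Delta_{N-1}\}.
\end{equation}

\begin{theorem}\label{thm:ub}
For every $m\in[1:N-1]$ and every rational $\alpha\in[0,\frac1{N-1}]$, the pair $(\alpha,\ell\Delta_m)$ is achievable with zero error and redundancy $\ell(N-m-1)\Delta_m$. Consequently, for all $\delta\ge0$,
\begin{equation}\label{eq:ub}
\alpha^*(\epsilon,\delta)\le\frac1{N-1}\Big(1-\frac\delta{\UB}\Big)^+ .
\end{equation}
\end{theorem}
Theorem~\ref{thm:ub} is proved in Section~\ref{sec:ub}. Our main result is the following converse, proved in Section~\ref{sec:lb}.

\begin{theorem}\label{thm:lb}
Equality holds in \eqref{eq:ub} for all $\delta\ge0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $N=2$. Here $\UB=1-\big(\frac{e^\epsilon}{e^\epsilon+1}\big)^{K-1}$.
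\item[(b)] $K=2$. Here $\UB=\Delta_1=\frac1{(N-1)e^\epsilon+1}$.
\item[(c)] $e^\epsilon\ge\frac{N+1}{N-1}(K-1)$. Here $\UB=\Delta_1$.
\item[(d)] $Ne^\epsilon\Delta_{N-1}\le K-1$, which holds whenever $e^\epsilon\le\frac{N-1}N(K-1)$. Here $\UB=\Delta_{N-1}$.
\end{enumerate}
Moreover, for all $N,K\ge2$ and all finite $\epsilon$,
\begin{equation}\label{eq:lb}
\alpha^*(\epsilon,\delta)\ge\frac1{N-1}\Big(1-\frac\delta{\LB}\Big)^+,\qquad
\LB=\min\Big\{\frac1N,\ \frac{K-1}{(N-1)e^\epsilon+K-1}\Big\}.
\end{equation}
\end{theorem}

The next theorem, proved in Section~\ref{sec:red}, shows that leakage below $\ell\Delta_{N-1}$ must be paid for with redundancy.

\begin{theorem}\label{thm:red}
Let $N\ge3$. If $(\alpha,\delta)$ is achievable with redundancy at most $R$, then
\begin{equation}\label{eq:trade}
\delta+\nu R\ge\ell\,\Delta_{N-1},\qquad\text{where }\ \nu=\frac1{N-1}\Big(\frac{Ne^\epsilon\Delta_{N-1}}{K-1}-1\Big)^+ .
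\end{equation}
\end{theorem}

\begin{remark}[\textbf{When redundancy helps}]
In cases (a) and (d), the scheme with $m=N-1$ is optimal and has no redundancy. Now let $N\ge3$ in case (c), and put $y=(K-1)/\omega\le\frac{N-1}{N+1}$. Bernoulli's inequality gives
\[
\Delta_1<\frac y{N-1}\le\frac y{1+(N-1)y}\le\Delta_{N-1}.
\]
By Theorem~\ref{thm:red}, schemes with independent answers then need a key strictly larger than $\alpha^*(\epsilon,\delta)$ for every $0<\delta<\Delta_{N-1}$. For $\Delta_1\le\delta<\Delta_{N-1}$, redundancy removes the need for a key altogether. The ratio $\Delta_{N-1}/\Delta_1$ tends to $N-1$ as $\epsilon\to\infty$.

For $K=2$ and $N\ge3$, we have $\Delta_1<\Delta_{N-1}$ for every $\epsilon>0$. In this case $\nu=\frac{\omega-1}{N+\omega-1}$, and all the schemes of Theorem~\ref{thm:ub} meet \eqref{eq:trade} with equality.
\end{remark}

The following corollary is proved in Appendix~\ref{app:gap}.
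\begin{corollary}\label{cor:gap}
For all $N,K\ge2$ and finite $\epsilon$, we have $\UB/\LB\le\frac N{N-1}$ and $\alpha^*(\epsilon,0)=\frac1{N-1}$.
\end{corollary}

Table~\ref{tab:num} compares the results with the earlier bounds when there is no key.

\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc}
$e^\epsilon$ & lower bound $\delta_2(\epsilon)$ \cite{alpir} & upper bound $\delta_1(\epsilon)$ \cite{alpir} & $\Delta_{N-1}$ & $\Delta_1$\\\hline
$1.5$ & 0.1944 & 0.3030 & {\bf 0.2963} & 0.3306\\
$10$ & 0.0256 & 0.2000 & 0.1361 & {\bf 0.0635}\\
$100$ & 0.0025 & 0.0435 & 0.0191 & {\bf 0.0066}
\end{tabular}
\caption{Leakage for $N=4$, $K=3$ and $\alpha=0$. The bold entries are optimal by Theorem~\ref{thm:lb}.}
\label{tab:num}
\end{table}

\begin{remark}[\textbf{Connections to state-of-the-art results}]\leavevmode

\noindent$\bullet$ \textbf{Perfect user privacy \cite{guo}.} The value $\epsilon=0$ falls under case (d), and we recover the key size $\big(\frac1{N-1}-\frac{N^{K-1}}{N^{K-1}-1}\delta\big)^+$.

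\noindent$\bullet$ \textbf{Perfect DB privacy \cite{spir,alpir}.} At $\delta=0$, the bounds \eqref{eq:old} leave the range from $\frac1{Ne^\epsilon-1}$ to $\frac1{N-1}$. By Corollary~\ref{cor:gap}, no finite $\epsilon$ shortens the SPIR key.

\noindent$\bullet$ \textbf{Optimized leaky PIR \cite{zhao}.} For $m=N-1$ and $\alpha=0$, our scheme is that of Zhao et al., whose download cost is $1+\Delta_{N-1}$. In cases (a) and (d), our contribution is therefore the converse.
\end{remark}

\section{Proof of Theorem~\ref{thm:ub}: Upper Bound on $\alpha^*(\epsilon,\delta)$}\label{sec:ub}

\subsection{Example with $N=3$, $K=2$, $e^\epsilon=2$ and no key}
To retrieve $W_1$, the user selects one of the following two triples and assigns its entries to the DBs in a uniformly random order:
\[
(W_1,\ \emptyset,\ \emptyset)\ \text{ with probability }\tfrac45,\qquad (W_1\oplus W_2,\ W_2,\ W_2)\ \text{ with probability }\tfrac15 .
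\]
Retrieval of $W_2$ is symmetric. When $W_1$ is desired, a DB is asked for $\emptyset$, $W_1$, $W_2$ and $W_1\oplus W_2$ with probabilities $\frac8{15},\frac4{15},\frac2{15},\frac1{15}$. When $W_2$ is desired, the two middle values are exchanged. Hence \eqref{eq:dp} holds, and the leakage is $\frac15$. The scheme of \cite{alpir} leaks $\frac14$ without a key, and needs $\alpha=\frac1{10}$ to reach $\frac15$.

The gain has a simple cause. User privacy obliges a user who wants $W_1$ to ask every DB for $W_2$ from time to time. The second triple meets this obligation at two DBs while exposing $W_2$ only once.

\subsection{General construction}
The division of each message into a masked and an unmasked part is taken from \cite{alpir}, and the query format from \cite{tsc}. The product distribution extends that of \cite{zhao}. For $m=1$, the two distinct queries are those of the two-server scheme of \cite{chor} with a sparse random subset, as in \cite{toledo,lin}. Downloading a whole message from one DB was used in \cite{qian} for other privacy metrics. The new ingredient is the repeated query.

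Choose $L$ so that $\alpha L$ and $\ell L/m$ are integers, and let $S$ consist of $\alpha L$ uniform bits. Split each $W_j$ into $N-1$ sub-packets $W^{(1)}_{j,1},\dots,W^{(1)}_{j,N-1}$ of $\alpha L$ bits and $m$ sub-packets $W^{(2)}_{j,1},\dots,W^{(2)}_{j,m}$ of $\ell L/m$ bits. Sub-packets with index $0$ are all-zero strings.

The query to DB$_n$ is a pair of vectors $u_n\in[0:N-1]^K$ and $v_n\in[0:m]^K$. To retrieve $W_k$, the user makes the following choices independently.
\begin{itemize}
\item For each $j\ne k$, all DBs receive the same entry $u_{n,j}$, uniform on $[0:N-1]$.
\item The entries $u_{1,k},\dots,u_{N,k}$ are a uniform permutation of $[0:N-1]$.
\item For each $j\ne k$, all DBs receive the same entry $v_{n,j}$. Its law is $\mu(0)=(N-m)\omega/Z$ and $\mu(i)=1/Z$ for $i\in[1:m]$, where $Z=(N-m)\omega+m$.
\item The entries $v_{1,k},\dots,v_{N,k}$ are a uniform arrangement of $1,\dots,m$ and $N-m$ zeros.
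\end{itemize}
DB$_n$ returns
\begin{equation}
A_n=\Big(S\oplus\bigoplus_{j=1}^KW^{(1)}_{j,u_{n,j}},\ \ \bigoplus_{j=1}^KW^{(2)}_{j,v_{n,j}}\Big).
\end{equation}

{\bf Analysis of correctness:} The strings $J_1=S\oplus\bigoplus_{j\ne k}W^{(1)}_{j,u_{n,j}}$ and $J_2=\bigoplus_{j\ne k}W^{(2)}_{j,v_{n,j}}$ do not depend on $n$. Each is returned by at least one DB, and every sub-packet of $W_k$ is returned added to one of them. Thus, on every path, the answers and the triple $(W_k,J_1,J_2)$ determine each other.

{\bf Proof of $\epsilon$-user privacy:} The vector $u_n$ is uniform and independent of $v_n$. The probability that $v_n=v$ equals $\prod_{j=1}^K\mu(v_j)$ times $Z/(N\omega)$ if $v_k=0$, and times $Z/N$ otherwise. Changing $k$ therefore changes it by a factor of at most $\omega$.

{\bf Analysis of $\delta$-DB privacy:} The pair $(W_k,J_1)$ is independent of $W_{\bar k}$, and $J_2$ is a function of $W_{\bar k}$. So a path leaks $H(J_2)$ bits. This is zero if $v_{n,j}=0$ for all $j\ne k$, which has probability $\mu(0)^{K-1}$, and is $\ell L/m$ otherwise. The average leakage is $\ell\Delta_mL$.

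{\bf Analysis of redundancy:} The only dependence among the answers is that $J_2$ is returned $N-m$ times. The redundancy is thus $\ell(N-m-1)\Delta_m$. If identically zero strings are not sent, the average download is $1+\alpha+\ell(N-m)\Delta_m$ bits per desired bit.

Solving $\ell\Delta_m\le\delta$ for $\alpha$, with $m\in\{1,N-1\}$, and taking the infimum over rational $\alpha$ gives \eqref{eq:ub}.

\section{Proof of Theorem~\ref{thm:lb}: Lower Bound on $\alpha^*(\epsilon,\delta)$}\label{sec:lb}
Let $(\alpha,\delta)$ be achievable. Each claim amounts to an inequality $\delta\ge\ell\Delta$ for the appropriate $\Delta$, so we may assume $\ell>0$. Together with Theorem~\ref{thm:ub}, such an inequality also identifies the smaller of $\Delta_1$ and $\Delta_{N-1}$.

\subsection{Inequalities on a single path}
Fix a path $(q_1,\dots,q_N)$ used for $W_k$, and let $A=(A_1,\dots,A_N)$ be its answers. For $U\subseteq[1:K]$, define
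\begin{gather*}
g_n(U)=\tfrac1LI(W_U;A_n|W_{U^c}),\qquad h(U)=\tfrac1LI(W_U;A|W_{U^c}),\\
r(U)=\tfrac1L\Big[\sum_nH(A_n|W_{U^c})-H(A|W_{U^c})\Big]\ge0,\qquad \zeta=\tfrac1LH(W_k|A).
\end{gather*}
The function $g_n$ depends only on $n$ and $q_n$. This is what allows us to apply \eqref{eq:dp} to it. Directly from the definitions, for $j\in U$,
\begin{align}
g_n(U)-g_n(U\setminus j)&=\tfrac1LI(W_j;A_n|W_{U^c}),\qquad h(U)-h(U\setminus j)=\tfrac1LI(W_j;A|W_{U^c}),\label{eq:incr}\\
r(U)&=r(\emptyset)+\sum_ng_n(U)-h(U).\label{eq:rid}
\end{align}
Let $\E_k$ denote the average over the paths used for $W_k$. By \eqref{eq:corr}, $\E_k\zeta=o(1)$.

\begin{lemma}\label{lem:path}
The set functions $g_n$ and $h-g_n$ are nondecreasing and vanish on $\emptyset$. For every $T\subseteq\bar k$,
\begin{equation}\label{eq:dec}
\sum_ng_n(T\cup k)\ge\ell-\zeta+h(T)+r(T\cup k).
\end{equation}
Furthermore, $\E_kh(\bar k)\le\delta+o(1)$.
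\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:incr}. Next, $Lr(\emptyset)\le(N-1)H(A|W_{[1:K]})\le(N-1)\alpha L$, and $h(T\cup k)-h(T)\ge1-\zeta$ by \eqref{eq:incr}. Substituting these two bounds in \eqref{eq:rid} gives \eqref{eq:dec}. Finally, $Lh(\bar k)=I(W_{\bar k};A,W_k)\le I(W_{\bar k};A)+L\zeta$, and we apply \eqref{eq:db}.
\end{proof}

\subsection{Cases (b) and (c), and the bound \eqref{eq:lb}}
We apply the privacy constraint to a nonlinear function of the numbers $g_n(1),\dots,g_n(K)$. For $x\in[0,1]^K$, let $x_{-k}$ be $x$ with its $k$th entry deleted. Given $C:[0,1]^{K-1}\to[0,\infty)$ with $C(0)=d$, put
\begin{equation}\label{eq:phi}
\phi_k(x)=(1-x_k)\big(\max x_{-k}-d+C(x_{-k})\big)-(N-1)x_kC(x_{-k}).
\end{equation}
We call $C$ a {\em certificate for $d$} if it is nonincreasing in each coordinate, is $1$-Lipschitz in the maximum norm, and satisfies
\begin{equation}\label{eq:cert}
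\sum_{k=1}^Kp_k\phi_k(x)\ge0\qquad\text{for all }x\in[0,1]^K\text{ and }p\in[1,\omega]^K .
\end{equation}

\begin{lemma}\label{lem:cert}
If there is a certificate for $d$, then $\delta\ge\ell d$.
\end{lemma}
\begin{proof}
To the query $q_n$, associate the vector $x^n$ with entries $x^n_j=\min\{1,g_n(j)/\ell\}$. By \eqref{eq:dp}, the probabilities of $q_n$ under the $K$ demands are proportional to a vector in $[1,\omega]^K$. Summing \eqref{eq:cert} over all queries and DBs gives
\begin{equation}\label{eq:sumphi}
\sum_k\E_k\sum_n\phi_k(x^n)\ge0 .
\end{equation}

Fix a path for $W_k$. Put $G=h(\bar k)/\ell$, and $z_j=\min\{1,h(j)/\ell\}$ for $j\ne k$. By Lemma~\ref{lem:path},
\[
0\le z_j-x^n_j\le\frac{h(j)-g_n(j)}\ell\le\frac{h(\bar k)-g_n(\bar k)}\ell\le G-\max x^n_{-k}.
\]
Hence $C(z)\le C(x^n_{-k})\le C(z)+G-\max x^n_{-k}$. With $B=G-d+C(z)$, it follows that
\[
\phi_k(x^n)\le(1-x^n_k)B-(N-1)x^n_kC(z).
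\]
We have $B\ge0$, because $C(z)\ge d-\max z\ge d-G$. Also, \eqref{eq:dec} with $T=\emptyset$ gives $\sum_nx^n_k\ge1-\zeta/\ell$. Therefore
\[
\sum_n\phi_k(x^n)\le NB-\Big(1-\frac\zeta\ell\Big)\big(B+(N-1)C(z)\big)=(N-1)(G-d)+\frac\zeta\ell\big(B+(N-1)C(z)\big).
\]
The last bracket is bounded, since $B\le G\le K/\ell$ and $C(z)\le d$. Substituting in \eqref{eq:sumphi} and using $\E_kG\le\delta/\ell+o(1)$ proves the lemma.
\end{proof}

We first prove \eqref{eq:lb}. A scheme remains private when $\epsilon$ is increased, and $\LB=1/N$ for all $\omega\le K-1$. So we may assume $\omega\ge K-1$. Put $y=(K-1)/\omega\le1$ and $d=\LB$, so that $(N-1)d=y(1-d)$. Take $C(z)=d(1-\max z)$.

By symmetry, let $x_1\ge\dots\ge x_K$. Put $s=x_1(1-x_2)$ and $t=x_2(1-x_1)$, so that $s\ge t\ge0$. Then
\[
\phi_1=(1-d)(t-ys),\qquad \phi_k\ge\phi_2=(1-d)(s-yt)\ge0\quad(k\ge2).
\]
If $\phi_1\ge0$, then \eqref{eq:cert} is clear. Otherwise,
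\[
\sum_kp_k\phi_k\ge\omega(\phi_1+y\phi_2)=\omega(1-d)(1-y^2)t\ge0 .
\]
Thus $C$ is a certificate for $\LB$, and \eqref{eq:lb} follows. For $K=2$ we have $\LB=\Delta_1$, which proves case (b).

For $N,K\ge3$, case (c) follows from Lemma~\ref{lem:cert} and the next lemma, which is proved in Appendix~\ref{app:cert}. Its other instances are contained in cases (a) and (b).

\begin{lemma}\label{lem:high}
If $N,K\ge3$ and $\omega\ge\frac{N+1}{N-1}(K-1)$, then there is a certificate for $\Delta_1$.
\end{lemma}

\subsection{Cases (a) and (d)}\label{sec:levels}
Here we add one undesired message at a time, in the spirit of \cite{sj}. For $\tau\in[0:K-1]$, choose a uniform set $U\subseteq[1:K]$ of size $\tau+1$, a uniform $k\in U$, and a path for $W_k$. Write $T=U\setminus k$, let $\E$ be the average over all three choices, and define
\[
h_\tau=\E\,h(T),\qquad R_\tau=\E\,r(U).
\]
Then $h_0=0$ and $h_{K-1}\le\delta+o(1)$, and $R_{K-1}$ is the redundancy \eqref{eq:red}. We compare $h_\tau$ with
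\begin{equation}\label{eq:target}
\Delta^{(\tau)}=\frac{1-(\omega/M)^\tau}{N-1},\qquad M=N+\omega-1 .
\end{equation}
This sequence satisfies $M\Delta^{(\tau)}=1+\omega\Delta^{(\tau-1)}$, with $\Delta^{(0)}=0$ and $\Delta^{(K-1)}=\Delta_{N-1}$.

Let $N=2$ and $\tau\ge1$. Choose also a uniform $j\in T$, and put
\[
X_n=\min\{\ell,g_n(U\setminus k)\},\qquad Y_n=\min\{\ell,g_n(U\setminus j)\}.
\]
Exchanging $j$ and $k$ exchanges $X_n$ and $Y_n$. So \eqref{eq:dp} gives $\E(Y_n-X_n)^+\le\omega\,\E(X_n-Y_n)^+$, and hence
\begin{equation}\label{eq:two}
0\le\E\Big[\sum_n(X_n-Y_n)+(\omega-1)\sum_n(X_n-Y_n)^+\Big].
\end{equation}
On a fixed path, put $\Gamma=h(T)-h(T\setminus j)\ge0$ and $\bar h=\min\{\ell,h(T)\}$. By Lemma~\ref{lem:path}, we have $X_n\le\bar h$ and $X_n-Y_n\le g_n(T)-g_n(T\setminus j)\le\Gamma$. We claim that
\begin{equation}\label{eq:twob}
\sum_n(X_n-Y_n)\le\Gamma+\bar h-\ell+\zeta .
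\end{equation}
If some $Y_n$ equals $\ell$, that term is at most $\bar h-\ell$ and the other is at most $\Gamma$. Otherwise, \eqref{eq:dec} gives $Y_1+Y_2\ge\ell-\zeta+h(T\setminus j)$, while $X_1+X_2\le\bar h+h(T)$. This proves \eqref{eq:twob}.

It follows that $\sum_n(X_n-Y_n)^+\le\Gamma+\zeta$. Indeed, use \eqref{eq:twob} if both terms are positive, and the bound $\Gamma$ on a single term otherwise. Now \eqref{eq:two} gives
\[
(\omega+1)h_\tau\ge\ell+\omega h_{\tau-1}-o(1).
\]
By induction, $h_\tau\ge\ell\Delta^{(\tau)}-o(1)$. Taking $\tau=K-1$ proves case (a).

For $N\ge3$, case (d) is Theorem~\ref{thm:red} with $\nu=0$. That theorem applies to every scheme, since the redundancy is always at most $N(K+\alpha)$. The simpler sufficient condition in (d) follows from $\Delta_{N-1}\le\frac1{N-1}$.

\section{Proof of Theorem~\ref{thm:red}: Lower Bound on the Redundancy}\label{sec:red}
We keep the notation of Section~\ref{sec:levels}, and again assume $\ell>0$. Fix $\tau\in[1:K-1]$ and define
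\[
b=\frac\omega\tau,\qquad\lambda_\tau=\max\Big\{b,\ 1-\frac{2(\omega-1)}{(N-1)\tau}\Big\},\qquad I_{n,j}=\tfrac1LI(W_j;A_n|W_{U^c}).
\]
We will bound $F_\tau=\E\sum_nI_{n,k}$ once from below and twice from above. From \eqref{eq:incr}, \eqref{eq:dec} and $g_n(T)\le h(T)$, we get
\begin{equation}\label{eq:Flow}
F_\tau\ge\ell-(N-1)h_\tau+R_\tau-o(1).
\end{equation}

Both upper bounds use the following observation. Fix $n$, $q_n$ and $U$, and write $p_k=\Pr\{Q_n^{(k)}=q_n\}$. Suppose that weights $\theta_{kj}$, which may depend on $(n,q_n,U)$, satisfy
\begin{equation}\label{eq:cover}
\sum_{k\in U\setminus j}p_k\theta_{kj}\ge p_j\qquad\text{for all }j\in U .
\end{equation}
The quantity $I_{n,j}\ge0$ depends on the path only through $q_n$. Multiplying \eqref{eq:cover} by it, and summing over $j$, $q_n$, $n$ and $U$, gives
\begin{equation}\label{eq:transfer}
F_\tau\le\E\sum_n\sum_{j\in T}\theta_{kj}I_{n,j}.
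\end{equation}
We also note that $I(W_j;A|W_{U^c})\le I(W_j;A|W_{T^c})$ for $j\in T$, since the messages are independent. By \eqref{eq:incr}, this yields
\begin{equation}\label{eq:joint}
\frac bL\,\E\sum_{j\in T}I(W_j;A|W_{U^c})\le\omega(h_\tau-h_{\tau-1}).
\end{equation}

{\bf First upper bound:} By \eqref{eq:dp}, the constant weights $\theta_{kj}=b$ satisfy \eqref{eq:cover}. By \eqref{eq:incr} and \eqref{eq:rid},
\[
\sum_nI_{n,j}=r(U)-r(U\setminus j)+\tfrac1LI(W_j;A|W_{U^c}).
\]
Hence $F_\tau\le\omega(h_\tau-h_{\tau-1}+R_\tau-R_{\tau-1})$. Together with \eqref{eq:Flow}, this gives
\begin{equation}\label{eq:rec1}
Mh_\tau\ge\ell+\omega h_{\tau-1}+\omega R_{\tau-1}-(\omega-1)R_\tau-o(1).
\end{equation}

{\bf Second upper bound:} To control the negative term in \eqref{eq:rec1}, we adapt the weights to the query. The following lemma is proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
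Let $|U|=\tau+1$, and let $(p_k)_{k\in U}$ be positive numbers whose ratios are at most $\omega$. There are $u_{kj}\in[0,b]$, for $j\ne k$, such that $\sum_ju_{kj}\le\lambda_\tau$ for all $k$, and the weights $\theta_{kj}=u_{kj}+\frac1N(b-u_{kj})$ satisfy \eqref{eq:cover}.
\end{lemma}

Fix $U$, $k$ and the path, and let $u^n_j$ be the value of $u_{kj}$ for the query $q_n$. Number the DBs so that DB$_1$ maximizes $\sum_{j\in T}(b-u^n_j)I_{n,j}$. Then
\begin{align*}
\sum_n\sum_{j\in T}\theta_{kj}I_{n,j}
&\overset{(a)}\le b\sum_{j\in T}I_{1,j}+\sum_{n\ge2}\sum_{j\in T}u^n_jI_{n,j}\\
&\overset{(b)}\le\frac bL\sum_{j\in T}\sum_nI(W_j;A_n|A_{[1:n-1]},W_{U^c})+\frac{\lambda_\tau}L\sum_{n\ge2}I(A_n;A_{[1:n-1]}|W_{U^c})\\
&\overset{(c)}=\frac bL\sum_{j\in T}I(W_j;A|W_{U^c})+\lambda_\tau r(U).
\end{align*}
Step $(a)$ replaces an average over the DBs by its largest term. Step $(b)$ uses $LI_{n,j}\le I(W_j,A_{[1:n-1]};A_n|W_{U^c})$ and the two bounds on $u$. Step $(c)$ is the chain rule. Combining this with \eqref{eq:Flow}, \eqref{eq:transfer} and \eqref{eq:joint}, we obtain
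\begin{equation}\label{eq:rec2}
Mh_\tau\ge\ell+\omega h_{\tau-1}+(1-\lambda_\tau)R_\tau-o(1).
\end{equation}

{\bf Combining the two bounds:} Define
\[
w_\tau=\frac{N\omega\Delta^{(\tau)}-\tau}{N-1},\qquad\nu_0=0,\qquad\nu_\tau=\frac{w_\tau^+}\tau\quad(\tau\ge1),
\]
so that $\nu_{K-1}=\nu$. The next lemma is proved in Appendix~\ref{app:nu}.

\begin{lemma}\label{lem:nu}
For $N\ge3$ and $\tau\ge1$, we have $0\le\nu_\tau<1$ and $\nu_{\tau-1}(\omega-\lambda_\tau)-(1-\lambda_\tau)\le M\nu_\tau$.
\end{lemma}

Multiply \eqref{eq:rec1} by $\nu_{\tau-1}$ and \eqref{eq:rec2} by $1-\nu_{\tau-1}$, and add. Since $R_\tau\ge0$, Lemma~\ref{lem:nu} gives
\[
M(h_\tau+\nu_\tau R_\tau)\ge\ell+\omega(h_{\tau-1}+\nu_{\tau-1}R_{\tau-1})-o(1).
\]
By induction, $h_\tau+\nu_\tau R_\tau\ge\ell\Delta^{(\tau)}-o(1)$. Taking $\tau=K-1$ and $L\to\infty$ proves \eqref{eq:trade}.

\section{Conclusions}
We asked whether redundant answers can take the place of common randomness in AL-PIR. They cannot when $N=2$ or $e^\epsilon\le\frac{N-1}N(K-1)$. For $N\ge3$ and a positive leakage budget, they can when $e^\epsilon\ge\frac{N+1}{N-1}(K-1)$, and for every $\epsilon>0$ when $K=2$. In all of these cases we found $\alpha^*(\epsilon,\delta)$ exactly. In particular, for fixed $K$ and $\epsilon$ with $e^\epsilon\ne K-1$, it is determined for all sufficiently large $N$.

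For $N,K\ge3$, an interval of values of $\epsilon$ near $\ln(K-1)$, of length $O(1/N)$, remains. There our bounds on the leakage differ by a factor of at most $\frac N{N-1}$, and we do not know whether \eqref{eq:ub} is tight.

{\small
\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in {\em Proc. IEEE FOCS}, 1995, pp. 41--50.
\bibitem{gertner} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, ``Protecting data privacy in private information retrieval schemes,'' {\em J. Comput. Syst. Sci.}, vol. 60, no. 3, pp. 592--629, 2000.
\bibitem{sj} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 7, pp. 4075--4088, 2017.
\bibitem{tsc} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' {\em IEEE Trans. Inf. Theory}, vol. 65, no. 11, pp. 7613--7627, 2019.
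\bibitem{spir} H. Sun and S. A. Jafar, ``The capacity of symmetric private information retrieval,'' {\em IEEE Trans. Inf. Theory}, vol. 65, no. 1, pp. 322--329, 2019.
\bibitem{guo} T. Guo, R. Zhou, and C. Tian, ``On the information leakage in private information retrieval systems,'' {\em IEEE Trans. Inf. Forensics Security}, vol. 15, pp. 2999--3012, 2020.
\bibitem{toledo} R. R. Toledo, G. Danezis, and I. Goldberg, ``Lower-cost $\epsilon$-private information retrieval,'' arXiv:1604.00223, 2016.
\bibitem{lpir} I. Samy, R. Tandon, and L. Lazos, ``On the capacity of leaky private information retrieval,'' in {\em Proc. IEEE ISIT}, 2019, pp. 1262--1266.
\bibitem{lin} H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, ``Multi-server weakly-private information retrieval,'' {\em IEEE Trans. Inf. Theory}, vol. 68, no. 2, pp. 1197--1219, 2022.
\bibitem{qian} C. Qian, R. Zhou, C. Tian, and T. Liu, ``Improved weakly private information retrieval codes,'' in {\em Proc. IEEE ISIT}, 2022, pp. 2827--2832.
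\bibitem{alpir} I. Samy, M. A. Attia, R. Tandon, and L. Lazos, ``Asymmetric leaky private information retrieval,'' {\em IEEE Trans. Inf. Theory}, vol. 67, no. 8, pp. 5352--5369, 2021; arXiv:2006.03048.
\bibitem{zhao} W. Zhao, Y.-S. Huang, C. Tian, and A. Sprintson, ``Optimizing leaky private information retrieval codes to achieve $O(\log K)$ leakage ratio exponent,'' in {\em Proc. IEEE ISIT}, 2025; arXiv:2501.12310.
\bibitem{huangfu} Y. Huangfu and T. Bai, ``On the leaky private information retrieval with side information,'' arXiv:2601.09960, 2026.
\bibitem{seshadri} J. Seshadri and P. Krishnan, ``Weak private information retrieval for graph-based storage under $\epsilon$-privacy,'' arXiv:2610.19456, 2026.
\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in {\em Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.
\bibitem{ff} L. R. Ford and D. R. Fulkerson, ``Maximal flow through a network,'' {\em Canad. J. Math.}, vol. 8, pp. 399--404, 1956.
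\end{thebibliography}}

\begin{appendices}

\section{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
If $\omega\le K-1$, then $\LB=\frac1N$ and $\Delta_{N-1}\le\frac1{N-1}$. Otherwise, put $t=\frac{K-1}{(N-1)\omega}<\frac1{N-1}$. Then $\LB=\frac t{1+t}$, and $\Delta_1\le t$ by Bernoulli's inequality. In both cases $\UB/\LB\le\frac N{N-1}$. The second claim follows by setting $\delta=0$ in \eqref{eq:ub} and \eqref{eq:lb}.

\section{Proof of Lemma~\ref{lem:high}}\label{app:cert}
Put $\sigma=(N-1)\omega$ and $d=\Delta_1=1-(1+1/\sigma)^{-(K-1)}$. The hypothesis reads $\sigma\ge(N+1)(K-1)$. Hence $d\le\frac{K-1}\sigma\le\frac1{N+1}\le\frac14$.

{\bf Step 1: The coefficients.} For $i\in[1:K]$, let
\[
c_i=\frac{1-d}\sigma\int_0^1(K-i)\Big(\frac{1-t}{1+t/\sigma}\Big)^{i-1}\Big(1+\frac t\sigma\Big)^{K-2}dt .
\]
Then $c_1=d$ and $c_K=0$. Integration by parts gives
\begin{equation}\label{eq:crec}
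\sigma\,i\,c_i=(K-i)(1-d+c_{i+1}),\qquad i\in[1:K-1].
\end{equation}
As a function of $i$, the integrand is a product of nonnegative, nonincreasing, convex sequences. So $(c_i)$ is nonincreasing and convex, and the differences $\gamma_i=c_i-c_{i+1}$ satisfy $\gamma_1\ge\dots\ge\gamma_{K-1}\ge0$. Comparing $i=1$ and $i=2$ in \eqref{eq:crec} shows that $2c_2\le d$. Therefore
\begin{equation}\label{eq:room}
1-Nd\ge d\ge2c_2,\qquad(N+1)c_2\le\tfrac12 .
\end{equation}

{\bf Step 2: The function $C$.} For $z\in[0,1]^{K-1}$, with entries sorted as $z_1\ge\dots\ge z_{K-1}$, define
\[
V(z)=\sum_{i=2}^{K-1}\gamma_iz_i(1-z_{i-1}),\qquad C(z)=\sum_{i=1}^{K-1}\gamma_i(1-z_i)-V(z).
\]
Up to a constant, the first sum in $C$ is a Lov\'asz extension \cite{lovasz}. The correction $V$ vanishes on binary vectors.

The function $C$ is symmetric and continuous, and $C(0)=d$. It is nonnegative, because $z_i(1-z_{i-1})\le1-z_i$. Since $\gamma_{i+1}\le\gamma_i$, on the sorted region we have $\partial_1C\in[-\gamma_1,0]$ and $\partial_iC\in[-2\gamma_i,0]$ for $i\ge2$. As $2\gamma_i\le2c_2\le d$ for $i\ge2$, the function $C$ is nonincreasing and $d$-Lipschitz in each coordinate. It is also $2d$-Lipschitz in the maximum norm.

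It remains to verify \eqref{eq:cert}. By symmetry, assume $x_1\ge\dots\ge x_K$.

{\bf Step 3: Reduction to $p_1=\omega$.} Write $C_k=C(x_{-k})$, so that
\[
\phi_k=(1-x_k)(\max x_{-k}-d)+(1-Nx_k)C_k .
\]
For $k\ge2$, Step 2 gives $0\le C_1-C_k\le d(x_1-x_k)$ and $NC_1\ge2C_1\ge2d-4dx_1$. Hence
\begin{align*}
\phi_k-\phi_1&\ge(x_1-x_k)(x_1-d+NC_1)-(1-Nx_k)(C_1-C_k)\\
&\ge(x_1-x_k)(x_1-2d+NC_1)\ \ge\ (x_1-x_k)\,x_1(1-4d)\ \ge\ 0 .
\end{align*}
If $\phi_1\ge0$, then \eqref{eq:cert} follows. Otherwise, raising $p_1$ to $\omega$ only lowers the sum. So we may assume $p_1=\omega$.

{\bf Step 4: Removing the linear part.} Let $\kappa(s,t)=\min\{s,t\}-st=\min\{s,t\}(1-\max\{s,t\})$. With $z=x_{-k}$, define
\[
\xi_k=\kappa(x_k,z_1)-N\sum_{i=1}^{K-1}\gamma_i\kappa(x_k,z_i)+(Nx_k-1)V(z).
\]
Expanding $\phi_k$ gives
\[
\phi_k-\xi_k=z_1-\min\{x_k,z_1\}-(N-1)dx_k-\sum_i\gamma_iz_i+N\sum_i\gamma_i\min\{x_k,z_i\}.
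\]
This is linear on the cone of sorted vectors. At the vector with $i\ge1$ ones followed by zeros, it equals $-(N-1)c_i$ if $k\le i$, and $1-d+c_{i+1}$ if $k>i$. Hence $\phi_k=a_k-a_k'+\xi_k$, where
\[
a_k=\sum_{i=1}^{k-1}(x_i-x_{i+1})(1-d+c_{i+1}),\qquad a'_k=(N-1)\sum_{i=k}^{K-1}(x_i-x_{i+1})c_i\ge0 .
\]
By \eqref{eq:crec}, $\sum_ka_k=\omega\sum_ka'_k$. Since $a_1=0$ and $p_k\le\omega=p_1$, we obtain
\begin{equation}\label{eq:split}
\sum_kp_k\phi_k\ge\omega\xi_1+\sum_{k\ge2}\xi_k+\sum_{k\ge2}(p_k-1)(a_k+\xi_k).
\end{equation}

{\bf Step 5: The last sum in \eqref{eq:split} is nonnegative.} Let $k\ge2$, so that $z_1=x_1$. Put $\mu_i=\min\{x_k,z_i\}\,(x_1-\max\{x_k,z_i\})$. Then $\mu_1=0$ and $\kappa(x_k,z_i)\le x_k(1-x_1)+\mu_i$, with equality for $i=1$. Therefore
\begin{equation}\label{eq:xik}
\xi_k\ge(1-Nd)\,x_k(1-x_1)-N\sum_{i\ge2}\gamma_i\mu_i-(1-x_k)V(z).
\end{equation}
We have $\mu_i\le x_1-x_k$, $V(z)\le c_2x_1$ and $a_k\ge(1-d)(x_1-x_k)$. Also, $(1-x_k)x_1=(x_1-x_k)+x_k(1-x_1)$. By \eqref{eq:room},
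\[
a_k+\xi_k\ge\big(1-d-(N+1)c_2\big)(x_1-x_k)+(1-Nd-c_2)\,x_k(1-x_1)\ge0 .
\]

{\bf Step 6: The remaining terms.} Put
\[
\pi=x_2(1-x_1),\qquad V_1=V(x_{-1})=\sum_{i=2}^{K-1}\gamma_ix_{i+1}(1-x_i).
\]
For $k=1$, we have $\kappa(x_1,z_i)\le\kappa(x_1,z_1)=\pi$ and $(1-x_1)V_1\le c_2\pi$. Writing $Nx_1-1=(N-1)x_1-(1-x_1)$ and using \eqref{eq:room}, we get
\begin{equation}\label{eq:xi1}
\xi_1\ge(1-Nd-c_2)\pi+(N-1)x_1V_1\ge c_2\pi+(N-1)x_1V_1 .
\end{equation}

Now let $k\ge2$. Then $z_i=x_i$ for $i<k$, and $z_i=x_{i+1}$ for $i\ge k$. In both cases $\min\{x_k,z_i\}\le x_{i+1}$ and $\max\{x_k,z_i\}\ge x_i$. So $\mu_i\le x_{i+1}(x_1-x_i)\le x_1x_{i+1}(1-x_i)$, and
\[
\sum_{i\ge2}\gamma_i\mu_i\le x_1V_1 .
\]
Next, the term $i=2$ of $V(z)$ is at most $\gamma_2\pi$. Let $V'$ be the sum of its other terms. For $3\le i<k$, the $i$th term of $V'$ is at most the term of index $i-1$ in $V_1$. For $i\ge k$, it is at most the term of index $i$ in $V_1$. No index is used twice, so $V'\le V_1$. Moreover, $(1-x_1)V'\le c_3\pi$. Thus
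\[
V(z)\le\gamma_2\pi+c_3\pi+x_1V_1=c_2\pi+x_1V_1 .
\]
Substituting the last two displays in \eqref{eq:xik} gives $\xi_k\ge-c_2\pi-(N+1)x_1V_1$. Together with \eqref{eq:xi1},
\[
\omega\xi_1+\sum_{k\ge2}\xi_k\ge(\omega-K+1)\,c_2\pi+\big(\sigma-(N+1)(K-1)\big)x_1V_1\ge0 .
\]
By \eqref{eq:split} and Step 5, this proves \eqref{eq:cert}.

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
Normalize so that $\sum_kp_k=1$, and write $\lambda=\lambda_\tau$. Condition \eqref{eq:cover} becomes
\[
\sum_{k\ne j}p_ku_{kj}\ge\frac{Np_j-b(1-p_j)}{N-1}.
\]
View $p_ku_{kj}$ as a flow from a source $k$ with supply $\lambda p_k$ to a sink $j\ne k$, along an edge of capacity $bp_k$. By the max-flow min-cut theorem \cite{ff}, the demands can be met if every set $J$ of sinks has total demand at most $\sum_kp_k\min\{\lambda,b|J\setminus k|\}$. With $s=|J|$ and $P=\sum_{j\in J}p_j$, we must therefore show that
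\begin{equation}\label{eq:cut}
\frac{NP-b(s-P)}{N-1}\le P\min\{\lambda,(s-1)b\}+(1-P)\min\{\lambda,sb\}.
\end{equation}
If $sb\le\lambda$, this reduces to $P\le b(s-P)$. That inequality is the sum over $J$ of the bounds $p_j\le b(1-p_j)$, which follow from the ratio assumption.

Suppose now that $sb>\lambda$, which forces $s\ge2$. Both sides of \eqref{eq:cut} are affine in $P$, and the inequality holds at $P=0$. So it suffices to check the largest possible value, $P=\frac{s\omega}{s\omega+\tau+1-s}$. At this value, the left side equals
\begin{equation}\label{eq:left}
P\Big(1-\frac{(s-1)(\omega-1)}{(N-1)\tau}\Big).
\end{equation}
If $b\ge1$, the right side equals $b$, and we are done. Assume $b<1$, so that $\tau\ge2$ and $\lambda\le1$.

\noindent$\bullet$ {\bf Case $s\ge3$.} By the definition of $\lambda$, the quantity \eqref{eq:left} is at most $P\lambda$. This proves \eqref{eq:cut} if $(s-1)b\ge\lambda$. Otherwise, $\beta=b/\lambda$ lies in $(\frac1s,\frac1{s-1})$, and $s-1<1/b\le\tau$. Hence $\tau\le s(\tau+1-s)$, which gives
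\[
\frac P{1-P}=\frac{sb\tau}{\tau+1-s}\le s^2\beta .
\]
The function $s^2\beta(1-(s-1)\beta)$ equals $1$ at $\beta=1/s$ and decreases for larger $\beta$. Thus $P(1-(s-1)\beta)\le1-P$. Multiplying by $\lambda$ gives $P\lambda\le P(s-1)b+(1-P)\lambda$, as required.

\noindent$\bullet$ {\bf Case $s=2$.} The right side of \eqref{eq:cut} is $Pb+(1-P)\lambda$, and $\frac P{1-P}=\frac{2\omega}{\tau-1}$. Put $v=\frac{\omega-1}{\tau-1}\in[0,1)$ and $t=1/\tau\in(0,\frac12]$, so that $b=v+(1-v)t$. Then \eqref{eq:cut} becomes $2b\big(1-\frac{Nv}{N-1}\big)\le\lambda$. Since $\lambda\ge1-\frac{2v(1-t)}{N-1}$, it is enough to show that
\[
2\big(v+(1-v)t\big)\Big(1-\frac{Nv}{N-1}\Big)+\frac{2v(1-t)}{N-1}\le1 .
\]
For fixed $v$, the left side is affine in $t$. It equals $\frac{2N}{N-1}v(1-v)\le1$ at $t=0$, and $1-\frac{Nv^2}{N-1}\le1$ at $t=\frac12$. This completes the proof.

\section{Proof of Lemma~\ref{lem:nu}}\label{app:nu}
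Bernoulli's inequality applied to \eqref{eq:target} gives $\Delta^{(\tau)}\le\tau/M$. Hence $0\le\nu_\tau\le\frac{\omega-1}M<1$. The recursion for $\Delta^{(\tau)}$ gives
\[
w_0=0,\qquad Mw_\tau=\omega w_{\tau-1}+\omega-\tau .
\]
In particular, $w_\tau\ge0$ whenever $\tau\le\omega$. Let $\Lambda=\nu_{\tau-1}(\omega-\lambda_\tau)-(1-\lambda_\tau)$.

Suppose first that $\lambda_\tau=\omega/\tau$. Then $\tau\Lambda=\omega w_{\tau-1}^++\omega-\tau$. If $w_{\tau-1}\ge0$, this equals $Mw_\tau$, so $\Lambda\le M\nu_\tau$. If $w_{\tau-1}<0$, then $\tau>\omega$, so $\Lambda<0$.

Suppose next that $\lambda_\tau>\omega/\tau$. Then $\tau>\omega+\frac{2(\omega-1)}{N-1}$, so $\tau\ge2$, and
\[
\Lambda=\frac{\omega-1}{(N-1)\tau}\Big[\nu_{\tau-1}\big((N-1)\tau+2\big)-2\Big].
\]
We show that the bracket is nonpositive. If $\tau=2$, then $\omega<2$ and $\nu_1\le\frac{\omega-1}M\le\frac1N$, which suffices.

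Let $\tau\ge3$. Then $\frac{N\omega}{N-1}\le\tau$. For $\omega\ge2$ this follows from the lower bound on $\tau$, and for $\omega<2$ it follows from $N\ge3$. Since $\Delta^{(\tau-1)}\le\frac1{N-1}$, we get $w_{\tau-1}\le\frac1{N-1}$, and so
\[
\nu_{\tau-1}\le\frac1{(N-1)(\tau-1)}\le\frac2{(N-1)\tau+2}.
\]
The last step uses $(N-1)(\tau-2)\ge2$. Thus $\Lambda\le0\le M\nu_\tau$.

\end{appendices}
\end{document}
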